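# How Coarse Can Queue-State Information Be? Sharp Resolution Limits for Memoryless Scheduling in Cellular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—An uplink scheduler sees its users' queues only through quantized, averaged, and outdated reports. This paper determines how much resolution these reports need when channel states and arrivals are bounded and independent across time. Let $\varepsilon$ be the distance of the load from capacity. With finitely many transmission modes, it suffices to know each queue up to an arbitrarily large constant factor, even if an adversary chooses the errors. A max-weight rule with a suitably small exponent then keeps the backlog $O(1/\varepsilon)$ and the usual utility–backlog tradeoff. With a single bottleneck, it also attains the optimal heavy-traffic workload constant. No coarser resolution works: a quantizer lets memoryless schedulers achieve $O(1/\varepsilon)$ backlog in every finite-rate uplink if and only if the ratios of its consecutive thresholds are bounded. Continuous rates behave very differently. Suppose that the rates are independent, with densities bounded above and below on a common interval starting at zero, and that the thresholds are convex and grow at least quadratically. Then the best worst-case backlog of a memoryless scheduler lies at threshold number $\Theta(\varepsilon^{-1/2})$. For geometric quantization, this backlog is $\exp(\Theta(\varepsilon^{-1/2}))$.

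**Index Terms**—Cross-layer design, heavy traffic, limited feedback, max-weight scheduling, queue-state information.

## I. INTRODUCTION

Cross-layer algorithms use queue lengths as prices, and allocate each channel to the user whose priced rate is largest [2], [3]. In a cellular uplink, the queues are at the terminals while the scheduler is at the access point (AP). Queue-state information (QSI) must therefore be fed back. Marques *et al.* [1] developed allocation schemes driven by window-averaged queues, with user-dependent step sizes that set delay priorities. They singled out the quantization of queue lengths as a way to reduce signaling, without analyzing it. Deployed systems do quantize, with roughly geometric thresholds [4]. The resulting error is a fixed *fraction* of the queue, and it does not become negligible as the load grows.

Earlier work on imperfect QSI follows two main lines. The first perturbs the max-weight rule. Errors that are small relative to the weights preserve throughput optimality [3], [5]. For an additive error $L$, the standard drift argument gives backlog $O((1+L)/\varepsilon)$. For a constant-factor error, it guarantees only a fraction of the capacity region [6]. Logarithmic weights recover the whole region, but the same argument then bounds only the *logarithm* of the backlog by $O(1/\varepsilon)$. The closest result to the present achievability theorem is the sensitivity bound of [7], which treats linear weights and additive perturbations. The second line studies the throughput attainable with finite-alphabet messages, including the role of memory at the scheduler [8], [9].

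This paper asks which resolution is necessary and sufficient for good *delay*. Its contributions are as follows.

1) With finitely many modes, QSI that is wrong by any fixed factor $\kappa$ suffices for full throughput, $O(1/\varepsilon)$ backlog, and the standard utility–backlog tradeoff. The prices must be raised to a sufficiently small power, of order $1/\log\kappa$ for large $\kappa$. Averaging and feedback delay add to the backlog instead of multiplying it.
2) With finitely many modes and a single bottleneck, the same rule matches the first-order heavy-traffic workload of the best policy with perfect QSI.
3) Geometric quantization is the coarsest under which memoryless schedulers can achieve $O(1/\varepsilon)$ backlog in all finite-rate uplinks.
4) For continuous rates, under the regularity conditions of Section V-B, matching bounds determine the optimal memoryless backlog. Thresholds $j^k$ with $k\ge2$ give $\Theta(\varepsilon^{-k/2})$. Geometric thresholds give $\exp(\Theta(\varepsilon^{-1/2}))$.

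Contributions 1 and 2 rest on a piecewise-linear potential for which the inexact decisions are *exactly* optimal. Euclidean forms of this idea go back to the perceptron boundedness theorem [10] and the Skorokhod problem [11]. Logarithmic forms arise in reaction networks [12]. Lemma 1 below builds on the affine-approximation technique developed for those networks in [13]; see also [14, Sec. 8]. The arbitrary tolerance function and the induction over separated scales are ideas from that work. Here, the margin must be uniform over all exponents and step sizes, so a full proof is given. The heavy-traffic benchmark comes from [15], and its analysis uses the drift method of [16].

Sections II and III present the model and the problem. Section IV gives the achievability results, and Section V gives the resolution limits. Section VI discusses signaling, and Section VII concludes. Proofs are in the appendices.¹

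¹*Notation:* $\|\cdot\|$ is the maximum norm, $e_m$ is the $m$th unit vector, and $[0,t]$ is the box with corners $0$ and $t$. Also, $\langle X\rangle:=\limsup_n n^{-1}\sum_{l<n}\mathbb E X[l]$ and $\Delta X:=X[n+1]-X[n]$. The expectation $\mathbb E_n$ is conditioned on the history before slot $n$. Positive constants $c$ and $C$ may change from line to line.

## II. MODELING PRELIMINARIES

There are $M$ queues. The state $h[n]$ collects the channel gains and exogenous arrivals in slot $n$. It is identically distributed across slots and independent of the past. The controller selects an action $x$ from a set $\mathcal X(h[n])$. This yields a utility $u(x,h[n])$ and a net service vector $g(x,h[n])$, equal to offered service minus admitted arrivals. Both $|u|$ and $\|g\|$ are at most $b$. The queues evolve as

$$q[n+1]=(q[n]-g[n])^+,\qquad q[0]=0. \tag{1}$$

Average power and rate constraints can be included as virtual queues [3].

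The system has *finitely many modes* if each $\mathcal X(h)$ is finite and one finite set $\mathcal A\subset\mathbb R\times\mathbb R^M$ contains all differences

$$(d_0,d)=\big(u(x,h)-u(x',h),\ g(x,h)-g(x',h)\big).$$

This holds with finitely many modulation, coding, power, and admission levels. The fading itself may be continuous.

For $r\ge0$, define

$$H(r):=\mathbb E\max_x r\cdot g(x,h),\qquad D(r):=\mathbb E\max_x\,[u(x,h)+r\cdot g(x,h)].$$

The load has *slack* $\varepsilon$ if $H(r)\ge\varepsilon\|r\|_1$ for all $r\ge0$. This holds whenever a randomized rule based on $h$ alone achieves $\mathbb Eg\ge\varepsilon\mathbf 1$. Let $\mathrm P^*$ be the largest mean utility of such a rule subject to $\mathbb Eg\ge0$. Weak duality gives $D(r)\ge \mathrm P^*$.

The controller observes a vector $\hat q[n]\ge0$ that satisfies

$$q_m[n]/\kappa-L\ \le\ \hat q_m[n]\ \le\ \kappa\,q_m[n]+L \tag{2}$$

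for some $\kappa\ge1$ and $L\ge0$. Subject to (2), the errors may depend arbitrarily on the past and on $h[n]$.

## III. PROBLEM FORMULATION AND DESIGN APPROACH

Fix a step size $\mu\in(0,1]$, priorities $\beta_m>0$, and an exponent $\alpha\in(0,1]$. The allocation rule is

$$x[n]\in\arg\max_x\Big\{u(x,h[n])+\sum_m(\mu\beta_m\hat q_m[n])^\alpha\, g_m(x,h[n])\Big\}, \tag{3}$$

with ties broken arbitrarily. It uses no statistics. For $\alpha=1$, the prices are scaled queue lengths, as in [1]. For $u\equiv0$, it is the max-weight-$\alpha$ rule of [15].

The converse results concern the following *uplink*. There are $M\ge2$ users and one channel, and $u\equiv0$. User $m$, if selected, transmits at a random rate $R_m\in[0,b/2]$, where $\mathbb ER_m>0$. Its arrivals $a_m\in\{0,b\}$ have mean $\bar a_m$ and are independent across users and of the rates.

A *quantizer* is an unbounded sequence $0=T_0<T_1<\cdots$. User $m$ reports $j_m=j$ when $T_j\le q_m<T_{j+1}$. A *memoryless scheduler* selects a user as a possibly randomized function of the current reports and rates. It may depend on $\varepsilon$, the quantizer, and the channel law, but not on $\bar a$. The figure of merit is

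$$B(\varepsilon):=\inf_{\text{memoryless schedulers}}\ \ \sup_{\bar a\text{ with slack }\varepsilon}\ \langle\|q\|\rangle. \tag{4}$$

Little's law converts average backlog into average delay.

## IV. ALLOCATION WITH FINITELY MANY MODES

### A. Backlog and Utility

***Proposition 1:*** Suppose that there are finitely many modes. There is a number $\kappa_0>1$, depending only on $\mathcal A$, with the following property. Let (2) hold, let $\kappa^\alpha\le\kappa_0$, and let the load have slack $\varepsilon\in(0,1]$. Then, under (3), the following statements hold for every $n\ge1$, with $c$ and $C$ depending only on $(\mathcal A,b,\alpha,\beta)$.

i) The backlog satisfies
$$\mathbb E\|q[n]\|\le C\,(1/\varepsilon+1/\mu+L). \tag{5}$$

ii) If $\mu(L+1)\le c$, then
$$\frac1n\sum_{l<n}\mathbb Eu[l]\ \ge\ \mathrm P^*-C\mu-Ce^{-c\varepsilon/\mu}. \tag{6}$$

The proof is in Appendix B. The essential point is that $\kappa_0$ does not depend on $\alpha$. Consequently, *every* finite $\kappa$ is tolerated, at all loads simultaneously, once $\alpha\log\kappa\le\log\kappa_0$. Nor does $\kappa_0$ depend on the priorities. For pure scheduling, one sets $\mu=1$ and obtains backlog $O(1/\varepsilon+L)$.

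Some bound on $\kappa^\alpha$ is necessary, as the following example shows.

*Example 1:* Two users have independent rates, each uniform on $\{1,2\}$, and $b=4$. The largest mean sum rate is $7/4$. If $\kappa^\alpha>2$, an adversary can inflate the larger price until it exceeds twice the other. Whenever $q\ne0$, rule (3) then ignores the channel, and its mean sum rate falls to $3/2$.

### B. Heavy-Traffic Workload

Fix $\nu\ge0$ with $\|\nu\|_1=1$, and put $G:=\max_x\nu\cdot g(x,h)$. If $H(\nu)=\varepsilon>0$, then every policy, even with perfect QSI, obeys the classical pooled-queue bound

$$\langle\nu\cdot q\rangle\ge\frac{\mathbb EG^2}{2\varepsilon}-C. \tag{7}$$

Its short proof is recalled in Appendix B. In any uplink, the load $\bar a=(\mathbb ER_1-C'\varepsilon)e_1$ has slack $\varepsilon$ when $C'$ is large and $\varepsilon$ is small. Applying (7) with $\nu=e_1$ gives

$$B(\varepsilon)\ge c/\varepsilon\quad\text{for all small }\varepsilon. \tag{8}$$

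Now consider state distributions indexed by $\varepsilon\downarrow0$, with common $\mathcal A$ and $b$. They have a *single bottleneck* $\nu$ if $H_\varepsilon(\nu)=\varepsilon$ and $\liminf_{\varepsilon\downarrow0}H_\varepsilon(r)>0$ for every $r\ge0$ that is not a multiple of $\nu$.

***Proposition 2:*** Suppose that there are finitely many modes and a single bottleneck. Let $u\equiv0$, $\mu=1$, and $\kappa^\alpha\le\kappa_0$. Under (2) and (3), for all small $\varepsilon$,

$$\langle\nu\cdot q\rangle\le\frac{\mathbb EG^2}{2\varepsilon}+C\big(L+\log(1/\varepsilon)\big), \tag{9}$$

where $C$ does not depend on $\varepsilon$ or $L$.

Thus, the leading term of (7) is attained whatever the value of $\kappa$.

## V. LIMITS ON THE RESOLUTION OF QSI

### A. Finitely Many Rates

***Proposition 3:*** A quantizer gives $B(\varepsilon)=O(1/\varepsilon)$ in every uplink with finitely many rate values if and only if

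$$\sup_{j\ge1}\,T_{j+1}/T_j<\infty. \tag{10}$$

If (10) fails, then $\limsup_{\varepsilon\downarrow0}\varepsilon B(\varepsilon)=\infty$ already in Example 1.

Sufficiency follows from Proposition 1 by taking $\hat q_m=T_{j_m}$, $L=T_1$, and $\kappa$ equal to the supremum in (10). Necessity is proved in Appendix C.

### B. Continuous Rates

Suppose next that the rates are independent and have densities on $[0,1]$ that are bounded above and below by positive constants. After normalization, this covers Shannon rates at fixed power under Rayleigh fading conditioned on a common maximum signal-to-noise ratio.

***Proposition 4:*** In this uplink, let the widths $T_{j+1}-T_j$ be nondecreasing, and let $T_j\ge c_0j^2$ for some $c_0>0$. There are constants $c$ and $C$ such that, for all small $\varepsilon$,

$$T_{\lfloor c/\sqrt\varepsilon\rfloor}\ \le\ B(\varepsilon)\ \le\ T_{\lceil C/\sqrt\varepsilon\rceil}. \tag{11}$$

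The upper bound is attained by serving a user that maximizes $j_m^2R_m$. This rule needs no knowledge of $\varepsilon$ or of the statistics.

The proof is in Appendix D. Table I combines (8) with Propositions 3 and 4.

**TABLE I.** Optimal memoryless backlog $B(\varepsilon)$

| Thresholds $T_j$, $j\ge1$ | Finitely many rates | Continuous rates |
|---|---|---|
| $j^2$ | $\Theta(1/\varepsilon)$ | $\Theta(1/\varepsilon)$ |
| $j^k$, $k>2$ | $\Theta(1/\varepsilon)$ | $\Theta(\varepsilon^{-k/2})$ |
| $\kappa^j-1$, $\kappa>1$ | $\Theta(1/\varepsilon)$ | $\exp(\Theta(\varepsilon^{-1/2}))$ |
| $2^{j^2}$ | not $O(1/\varepsilon)$ in Example 1 | $\exp(\Theta(1/\varepsilon))$ |

## VI. SIGNALING OVERHEAD AND SCOPE

Suppose that a terminal averages its queue over $L_1$ slots, quantizes the average subject to (10), and delivers the report up to $L_2$ slots late. Then (2) holds with $L=T_1+b(L_1+L_2)$. With finitely many modes, windows and reporting periods of order $1/\varepsilon$ therefore preserve the order of the backlog. Those of order $o(1/\varepsilon)$ preserve the leading term in (9). Step sizes that vary online within fixed positive bounds are also covered, since the variation can be absorbed into (2).

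With finitely many rates, a geometric quantizer has only $\Theta(\log(1/\varepsilon))$ levels below the optimal backlog. With continuous rates, every quantizer covered by Proposition 4 has $\Theta(\varepsilon^{-1/2})$ such levels.

The results have three limitations. First, $\kappa_0$ comes from a compactness argument, and no explicit dependence of $\kappa_0$ or $C$ on $M$ is given. Second, the converses concern memoryless schedulers, and they do not apply to an AP that learns the load or tracks past grants. Third, (6) concerns utilities attached to finitely many modes. This includes piecewise-linear concave utilities, but not the strictly concave ones of [1].

## VII. CONCLUSION

The QSI resolution needed by a memoryless scheduler depends on the physical layer. With finitely many rates, the order of magnitude of each queue is enough for order-optimal backlog, and nothing coarser is enough in general. With the continuous rates considered here, quadratic thresholds are the coarsest power law that preserves order-optimal backlog, and geometric thresholds make the backlog exponentially large in $\varepsilon^{-1/2}$.

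## APPENDIX A
## A UNIFORM AFFINE APPROXIMATION

Call $\Phi$ *polyhedral* if it is a finite maximum of affine functions $r\cdot z+c_r$. A slope $r$ is *active* at $z$ if its affine function attains the maximum there.

***Lemma 1:*** Let $\bar t\in\mathbb R_+^M$, and let $\tau:[0,\bar t]\to(0,\infty)$ be any function. There is an $\eta>0$ with the following property. For all $w\in(0,\infty)^M$ and all real $N\ge1$, there is a polyhedral $\Phi$ with slopes in $[0,\bar t]$ such that

$$\|r-p\|\le\tau(r)-\eta \tag{12}$$

whenever $p\in[0,\bar t]$ and $r$ is active at $z=(w_ip_i^N)_{i=1}^M$.

*Proof:* Use induction on $M$. The case $M=0$ is trivial. Adding a constant, we may always assume $\Phi(0)=0$. Slopes in $[0,t]$ then give $0\le\Phi(z)\le t\cdot z$ for $z\ge0$. Multiplying $w$ by a positive constant only rescales the offsets.

Call $t\in[0,\bar t]$ *good* if the lemma holds for the restriction of $\tau$ to $[0,t]$, and *bad* otherwise. By induction, $t$ is good if it has a zero coordinate.

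Suppose that $t$ is good with margin $\eta$, that $t\le t'\le\bar t$, and that $\|t'-t\|\le\eta/2$. Then $t'$ is good with margin $\eta/2$. Indeed, when $t_i>0$, replace $p_i$ by $p_it_i/t_i'$ and $w_i$ by $w_i(t_i'/t_i)^N$, which leaves $z_i$ unchanged. When $t_i=0$, replace $p_i$ by zero; the function supplied for $t$ does not depend on $z_i$. These replacements move $p$ by at most $\eta/2$.

It follows that the infimum of a chain of bad points is bad. If the lemma fails, Zorn's lemma therefore gives a minimal bad point $t$, and all its coordinates are positive. For each $k$, choose $(w^k,N_k)$ for which the margin $1/k$ is unattainable on $[0,t]$. Pass to a subsequence with $N_k\to N\in[1,\infty]$. In both cases below, we attain a fixed positive margin for all large $k$, which is a contradiction. All estimates are uniform in $p\in[0,t]$.

*Case 1: $N<\infty$.* Normalize $\|w^k\|=1$, and pass to a subsequence with $w^k\to w$. Let $I:=\{i:w_i>0\}$. For $y\in[0,t_I]$, define

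$$F(y):=\sum_{i\in I}\frac{w_iy_i^{N+1}}{N+1},\qquad \delta(y,p):=F(y)-F(p_I)-\nabla F(p_I)\cdot(y-p_I).$$

The function $\delta$ is continuous and nonnegative, and it vanishes only when $y=p_I$.

For each $y$, apply the induction hypothesis to the coordinates outside $I$, with tolerance $\tau(y,\cdot)$. This gives a margin $\eta_y$ and functions $\psi_y^k$. Choose $\rho_y>0$ such that $\delta(y,p)\le2\rho_y$ implies $\|y-p_I\|\le\eta_y/2$. By compactness, the sets $\{p:\delta(y,p)<\rho_y\}$ cover $[0,t]$ as $y$ ranges over some finite set $\mathcal Y$. Put

$$\Phi^k(z):=\max_{y\in\mathcal Y}\big[y\cdot z_I-F(y)+2\rho_y+\psi_y^k(z_{I^c})\big].$$

As $k\to\infty$, we have $z_I\to\nabla F(p_I)$ and $z_{I^c}\to0$. Up to a term independent of $y$, the bracket therefore equals $2\rho_y-\delta(y,p)+o(1)$. For some $y\in\mathcal Y$, this exceeds $\min_{\mathcal Y}\rho_y-o(1)$. Hence, for large $k$, every maximizing $y$ has $\delta(y,p)\le2\rho_y$.

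The coordinates in $I$ of an active slope $r$ are then within $\eta_y/2$ of $p_I$. The other coordinates satisfy (12) with margin $\eta_y$, which also gives $\tau(r)\ge\eta_y$. Thus, (12) holds with margin $\min_{\mathcal Y}\eta_y/2$.

*Case 2: $N=\infty$.* Write $z_i=(v_i^kp_i/t_i)^{N_k}$, normalize $\|v^k\|=1$, and pass to a subsequence with $v^k\to v$. Let $I:=\{i:v_i=1\}$ and $\ell:=|I|$. Choose $x_{\ell+1}\in(0,1)$ larger than every $v_i$ with $i\notin I$.

For $j=\ell,\ell-1,\dots,0$, proceed as follows. Put $y_j:=(1+x_{j+1})/2$. For each $S\subseteq I$ of size $j$, consider the following box in the coordinates outside $S$:

$$0\le p_i\le y_jt_i\ \ (i\in I\setminus S),\qquad 0\le p_i\le t_i\ \ (i\notin I). \tag{13}$$

The lemma holds on this box with tolerance $\tau(t_S,\cdot)$, by induction if $j\ge1$ and by minimality of $t$ if $j=0$. Let $\psi_S^k$ be the resulting functions, and let $\eta_j$ be a common margin for the sets of size $j$. If $j\ge1$, choose $x_j\in(x_{j+1},1)$ with $(1-x_j)\|t\|<\eta_j/2$.

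Now define

$$\Phi^k(z):=\max_{S\subseteq I}\Big[t_S\cdot z_S+\psi_S^k(z_{S^c})-\sum_{i=1}^{|S|}x_i^{N_k}\Big].$$

Let $S$ be a maximizer, and let $j=|S|$. Comparing $S$ with $I$ gives

$$(1-y_j)\,t_{I\setminus S}\cdot z_{I\setminus S}\le\sum_{i=j+1}^{\ell}x_i^{N_k}+t_{I^c}\cdot z_{I^c}=O(x_{j+1}^{N_k}).$$

Thus, $z_i=O(x_{j+1}^{N_k})$ for all $i\notin S$. Taking roots shows that $p_{S^c}$ lies in the box (13) for large $k$.

For $i\in S$, comparing $S$ with $S\setminus\{i\}$ gives

$$t_iz_i\ge x_j^{N_k}-\psi_S^k(z_{S^c})=x_j^{N_k}-O(x_{j+1}^{N_k}).$$

Hence, $p_i/t_i\ge x_j-o(1)$, and so $|t_i-p_i|\le\eta_j/2$ for large $k$. As in Case 1, (12) holds with margin $\min_j\eta_j/2$. ∎

## APPENDIX B
## PROOFS OF PROPOSITIONS 1 AND 2

We first construct the potential and establish a drift lemma. Write $f_m(z):=(\beta_mz_m)^\alpha$. The relation $p=f(z)$ has the form used in Lemma 1, with $N=1/\alpha$ and $w_m=1/\beta_m$. Enlarge $\mathcal A$ so that it contains $(0,-e_m)$ for every $m$.

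***Lemma 2:*** There is a $\theta\in(0,1)$, depending only on $\mathcal A$, with the following property. For each $(\alpha,\beta)$, there are a finite set $\Xi\subset\mathbb R_+^M\setminus\{0\}$ and a $\gamma\in(0,1)$ such that $\Psi(z):=\max_{r\in\Xi}r\cdot z$ satisfies, for all $z\ge0$:

a) $\|f(z)\|\le\Psi(z)^\alpha$;

b) if $r\in\Xi$, $r\cdot z\ge(1-\gamma)\Psi(z)$, $(d_0,d)\in\mathcal A$, and $d\cdot r<0$, then $d\cdot f(z)\le-\theta\|d\|_1\Psi(z)^\alpha$.

*Proof:* Apply Lemma 1 on $[0,1]^M$. Take $\tau(r)$ to be the minimum of $1/2$ and the nonzero values of $|d\cdot r|/\|d\|_1$ over $(d_0,d)\in\mathcal A$ with $d\ne0$. If $\|f(z)\|\le1$ and $r$ is active at $z$, then (12) gives

$$d\cdot r<0\ \Longrightarrow\ d\cdot f(z)\le-\eta\|d\|_1. \tag{14}$$

Taking $d=-e_m$ shows that only the zero slope is active at $z=0$. Since $\Phi(0)=0$, every other slope has $c_r<0$. Let $\Xi$ consist of the vectors $r/|c_r|$ for these slopes.

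The zero slope is active exactly on the set $\{\Psi\le1\}$. By (12), this set contains no point with $1/2<\|f(z)\|\le1$. It is convex and contains the origin, so $\|f\|\le1/2$ throughout it. Homogeneity now gives a).

On the compact set $\{z\ge0:\Psi(z)=1\}$, every maximizer in $\Xi$ is a positive multiple of an active slope, and so it satisfies (14). Since $\Xi$ and $\mathcal A$ are finite, compactness extends (14), with $\theta=\eta/2$ in place of $\eta$, to all $r$ with $r\cdot z\ge1-\gamma$ for some $\gamma>0$. Homogeneity gives b). ∎

The next lemma uses an exponential drift argument in the style of [17].

***Lemma 3:*** Let $X_1,\dots,X_k$ be adapted processes that start at zero and have increments bounded in magnitude by $b'$. Put $Y:=\max_iX_i$. Let $Q\ge0$, $\gamma\in(0,1)$, and $\delta\in(0,1]$. Suppose that $\mathbb E_n\Delta X_i\le-\delta$ whenever $X_i\ge\max\{(1-\gamma)Y,Q\}$. Then

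$$\Pr\{Y[n]\ge Q+s\}\le Ce^{-c\delta s}\quad\text{for all }n\text{ and }s\ge0,$$

where $c$ and $C$ depend only on $(k,b',\gamma)$.

*Proof:* With $K:=1/\gamma-1$, define

$$V:=\min_y\Big[y^2+K\sum_i\big((X_i-Q-y)^+\big)^2\Big].$$

The minimizer satisfies $y=K\sum_i(X_i-Q-y)^+$. It follows that

$$(1-\gamma)(Y-Q)^+\le y\le\sqrt V\le(Y-Q)^+.$$

Every index with $X_i>Q+y$ meets the drift condition. Keeping $y$ fixed for one step therefore gives $\mathbb E_n\Delta V\le-2\delta y+C$.

The function $\sqrt V$ is Lipschitz in $X$, since it is a minimum of uniformly Lipschitz functions. Thus, $U:=(V+\delta^{-2})^{1/2}$ has bounded increments. Concavity of the square root and the bound $\sqrt V\ge U-1/\delta$ give

$$\mathbb E_n\Delta U\le-(1-\gamma)\delta+C/U.$$

Let $\sigma$ be a small constant multiple of $\delta$. If $U\ge C'/\delta$ with $C'$ large, Taylor expansion gives $\mathbb E_ne^{\sigma\Delta U}\le1-c\delta^2$. Otherwise, $\mathbb E_ne^{\sigma\Delta U}\le1+C\delta^2$ and $e^{\sigma U}\le C$. Consequently,

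$$\mathbb Ee^{\sigma U[n+1]}\le(1-c\delta^2)\,\mathbb Ee^{\sigma U[n]}+C\delta^2.$$

Since $U[0]=1/\delta$, this yields $\sup_n\mathbb Ee^{\sigma U[n]}\le C$. Markov's inequality completes the proof. ∎

*Proof of Proposition 1.i):* Put $p:=f(\mu q)$ and $\hat p:=f(\mu\hat q)$. By (2) and subadditivity of $x\mapsto x^\alpha$,

$$\|\hat p-p\|\le(\kappa_0-1)\|p\|+(\mu\|\beta\|L)^\alpha. \tag{15}$$

Require $\kappa_0-1\le\theta/4$. Let $A:=1+\max|d_0|/\|d\|_1$, where the maximum is over elements of $\mathcal A$ with $d\ne0$. Set

$$Q:=(4/\theta)^{1/\alpha}\max\{A^{1/\alpha}/\mu,\ \|\beta\|(L+b)\}.$$

We claim that if $r\in\Xi$, $\Psi(q[n])\ge Q$, and $r\cdot q[n]\ge(1-\gamma)\Psi(q[n])$, then

$$r\cdot q[n+1]=r\cdot q[n]-\max_xr\cdot g(x,h[n]). \tag{16}$$

Let $(d_0,d)$ be the difference between the chosen action and any alternative. If $d\cdot r<0$, then Lemma 2 and (15) give

$$d_0+d\cdot\hat p\le\|d\|_1\Psi(\mu q)^\alpha\,(3\theta/4-\theta)<0,$$

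which contradicts (3). The chosen action therefore maximizes $r\cdot g$. Next, if $r_m>0$, then Lemma 2.b) with $d=-e_m$ gives $p_m\ge\theta\Psi(\mu q)^\alpha$, and so $q_m\ge b$. The projection in (1) thus has no effect on $r\cdot q$. This proves (16).

By (16) and the slack condition, Lemma 3 applies to the processes $r\cdot q$, $r\in\Xi$, with $\delta=c\varepsilon$. Hence,

$$\Pr\{\Psi(q[n])\ge Q+s\}\le Ce^{-c\varepsilon s}. \tag{17}$$

Lemma 2.a) gives $\|q\|\le C\Psi(q)$. Integrating (17) proves (5). ∎

*Proof of Proposition 1.ii):* Put $P:=8A/\theta$, and apply Lemma 1 on $[0,P]^M$. This time, let $\tau(r)$ be the minimum of $1$ and the nonzero values of $|d_0+d\cdot r|/\|d\|_1$ over elements of $\mathcal A$ with $d\ne0$. The resulting margin $\eta'$ depends only on $\mathcal A$. Fix

$$\kappa_0:=1+\min\{\theta/4,\ \eta'/(8P)\}.$$

Let $\Phi$ be the resulting function, and let $\mathcal Z:=\{z\ge0:\|f(z)\|\le P\}$. By (12) and compactness, there is a $\rho>0$ such that, whenever $z\in\mathcal Z$ and $r\cdot z+c_r\ge\Phi(z)-\rho$,

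$$d_0+d\cdot r<0\ \Longrightarrow\ d_0+d\cdot f(z)\le-\eta'\|d\|_1/2.$$

For small $\mu(L+1)$, we have $(\mu\|\beta\|(L+b))^\alpha\le\eta'/8$. If $z=\mu q\in\mathcal Z$, then (15) gives $\|\hat p-p\|\le\eta'/4$. The argument for (16) now shows that, for each such slope $r$, the chosen action maximizes $u+r\cdot g$ and the projection has no effect on $r\cdot q$.

Define the nondecreasing function

$$\tilde\Phi(z):=\min_y\Big[y+\frac1{2\rho}\sum_r\big((r\cdot z+c_r-y)^+\big)^2\Big].$$

At the minimizer, the weights $\omega_r:=(r\cdot z+c_r-y)^+/\rho$ sum to one. They are therefore supported on pieces within $\rho$ of $\Phi(z)$. Keeping $y$ fixed gives

$$\tilde\Phi(z')\le\tilde\Phi(z)+\sum_r\omega_r\,r\cdot(z'-z)+C\|z'-z\|^2.$$

Thus, if $\mu q[n]\in\mathcal Z$,

$$\mathbb E_n\big[\mu^{-1}\Delta\tilde\Phi(\mu q)-u[n]\big]\le-\sum_r\omega_rD(r)+C\mu\le-\mathrm P^*+C\mu.$$

Outside $\mathcal Z$, the left-hand side is at most $-\mathrm P^*+C$.

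In the present regime, $Q=(4A/\theta)^{1/\alpha}/\mu\ge1/\mu$. By Lemma 2.a), $\mu q\notin\mathcal Z$ implies $\Psi(q)\ge2Q$. By (17), this has probability at most $Ce^{-c\varepsilon/\mu}$. Summing over slots and using $\tilde\Phi(\mu q[n])\ge\tilde\Phi(0)$ proves (6). ∎

*Proof of (7) and Proposition 2:* Under any policy, $X:=\nu\cdot q$ satisfies

$$X[n+1]=X[n]-G[n]+W[n],\qquad0\le W[n]\le3b. \tag{18}$$

Here, $W$ is the service wasted through suboptimal actions and through the projection. The variable $G[n]$ has mean $\varepsilon$ and is independent of $X[n]$. If $\sup_n\mathbb EX[n]^2<\infty$, then averaging (18) and its square gives

$$\langle W\rangle=\varepsilon,\qquad\langle X\rangle=\frac{\mathbb EG^2}{2\varepsilon}+\frac{\langle XW\rangle}{\varepsilon}+O(1). \tag{19}$$

Every $X$ dominates the pooled queue defined by $X^\circ[n+1]=(X^\circ[n]-G[n])^+$ and $X^\circ[0]=0$. That queue has bounded moments by Lemma 3, and it also satisfies (19). This proves (7).

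For (9), discard from $\Xi$ the shorter of any two parallel vectors, which leaves $\Psi$ unchanged. There is a $\delta_0\in(0,1]$ such that, for small $\varepsilon$, $H_\varepsilon(r)\ge2\delta_0$ for every $r\in\Xi$ not parallel to $\nu$. If $\Xi$ contains no multiple of $\nu$, then (16) and Lemma 3 give $\langle X\rangle\le C(1+L)$, and (9) follows.

Otherwise, let $r^*$ be that multiple. Lemma 3 with $\delta=c\varepsilon$ shows that $X$ has bounded moments, so (19) applies. Put $X_r:=(r-r^*)\cdot q$, so that $Y=\Psi(q)-r^*\cdot q$.

Suppose that $X_r\ge\max\{(1-\gamma)Y,Q\}$. Then $r\ne r^*$ and (16) applies to $r$. Also, (18) gives $\mathbb E_n\Delta(r^*\cdot q)\ge-C\varepsilon$. Hence, $\mathbb E_n\Delta X_r\le-\delta_0$ for small $\varepsilon$. Lemma 3 now yields $\Pr\{Y\ge Q+s\}\le Ce^{-cs}$, uniformly in $\varepsilon$.

By (16), $W>0$ requires $\Psi(q)<Q$ or $Y>\gamma\Psi(q)$. In either case, $X\le C(Q+Y)$. For every $s\ge0$, it follows that

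$$\langle XW\rangle\le C(Q+s)\langle W\rangle+C\langle(Y-Q-s)^+\rangle\le C(Q+s)\varepsilon+Ce^{-cs}.$$

Take $s=c^{-1}\log(1/\varepsilon)$, use $Q\le C(1+L)$, and substitute into (19). ∎

## APPENDIX C
## NECESSITY IN PROPOSITION 3

Consider Example 1. Fix $j\ge1$, and put $\varepsilon:=c_1/(T_j+1)$, where $c_1$ is a small absolute constant. We show that $B(\varepsilon)\ge T_{j+1}/2$, which proves the claim.

Fix a memoryless scheduler. By symmetry, assume that it selects user 1 with probability at most $1/2$ when the reports are $(j,j)$ and the rates are $(1,1)$. Take

$$\bar a=(5/4-\varepsilon,\ 1/2-\varepsilon),\qquad\nu=(3,2).$$

In every channel state, the user that maximizes $\nu_mR_m$ is unique, with a gap of at least one. Always serving that user gives mean service $(5/4,1/2)$. The load therefore has slack $\varepsilon$, and $H(\nu)=5\varepsilon$.

We may assume that $\langle\|q\|\rangle<\infty$. Bounded increments then imply $\mathbb E\|q[n]\|/n\to0$. The waste defined as in (18) consequently has average $5\varepsilon$. Reports $(j,j)$ cause an expected waste of at least $1/8$, so their long-run frequency is at most $40\varepsilon$.

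Write $\Delta q_m=Z_m+Z_m'$, where $Z_m$ is the arrival minus the service that the $\nu$-optimal action would provide. The variable $Z_m$ is independent of the past, with $\mathbb EZ_m=-\varepsilon$, $\mathbb EZ_m^2\ge c$, and $|Z_m|\le b$. Moreover, $|Z_m'|\le2W$.

Choose a convex function $\psi$ with $\psi''=1$ on $[-b,T_j+b]$ and $0\le\psi'\le T_j+2b$ everywhere. Then

$$\mathbb E_n\Delta\psi(q_m)\ge c\,\mathbb 1_{\{q_m\le T_j\}}-(T_j+2b)(\varepsilon+2\mathbb E_nW).$$

Averaging shows that $q_m\le T_j$ has long-run frequency at most $C\varepsilon(T_j+1)=Cc_1$.

If $\|q\|<T_{j+1}$, then either some queue is below $T_j$ or the reports are $(j,j)$. For small $c_1$, these events have total frequency at most $1/2$. Hence, $\langle\|q\|\rangle\ge T_{j+1}/2$. ∎

## APPENDIX D
## PROOF OF PROPOSITION 4

Put $\Gamma(p):=\mathbb E\max_mp_mR_m$ and $\mathcal N:=\{1\}\times[1,2]^{M-1}$. We first bound the curvature of $\Gamma$ from both sides.

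***Lemma 4:***

a) For $\nu,\nu'\in\mathcal N$, we have $\Gamma(\nu)+\Gamma(\nu')-\Gamma(\nu+\nu')\ge c\|\nu-\nu'\|^2$.

b) Let $p,\hat p\ge0$ with $p\ne0$, and let $s$ be the mean service obtained by maximizing $\hat p_mR_m$. Then $\Gamma(p)-p\cdot s\le C\|\hat p-p\|^2/\|p\|$.

*Proof:* a) Put $\delta:=\|\nu-\nu'\|$. Without loss of generality, $\nu_l'-\nu_l=\delta$ for some $l\ne1$. Consider the event

$$R_l\in[\tfrac14,\tfrac12],\qquad R_1/R_l\in[\nu_l+\tfrac\delta3,\ \nu_l+\tfrac{2\delta}3],\qquad R_m\le\tfrac1{16}\ \ (m\ne1,l).$$

It has probability at least $c\delta$. On this event, every user falls short of the maximum by at least $\delta/12$ under $\nu$ or under $\nu'$. Applying this to the user that maximizes $(\nu_m+\nu_m')R_m$ proves a).

b) Put $\delta:=\|\hat p-p\|$, and choose $k$ with $p_k=\|p\|$. The loss in any slot is at most $2\delta$. A positive loss requires a pair $i\ne l$ such that $p_iR_i>0$ is maximal and $|p_iR_i-p_lR_l|\le2\delta$. If $k\in\{i,l\}$, this has probability at most $C\delta/p_k$. Otherwise, it also requires $R_k\le p_i/p_k$. By independence, the probability is then at most $(C\delta/p_i)(Cp_i/p_k)$. Summing over pairs proves b). ∎

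Extend $T$ to $[0,\infty)$ by linear interpolation. Then $T$ is convex, $T(0)=0$, and $T(x)\ge c_0x^2$. By convexity, a constant factor in front of $T$ can be absorbed into its argument. It therefore suffices to prove (11) up to such factors.

*Upper bound:* Put $p(x):=(T^{-1}(x))^2$ for $x\ge0$, and $p(x):=0$ for $x<0$. Concavity of $T^{-1}$ gives $0\le p'(x)\le2p(x)/x\le2/c_0$ almost everywhere on $(0,\infty)$. Define

$$F(q):=\sum_m\int_0^{q_m}p(x)\,dx,\qquad J:=T^{-1}(\|q\|).$$

Concavity also gives $\|q\|J^2/3\le F(q)\le M\|q\|J^2$.

Since $|j_m^2-p(q_m)|\le2J$, Lemma 4.b) bounds the loss caused by using the weights $j_m^2$ by a constant. The projection in (1) does not change $F$. The slack condition therefore yields

$$\mathbb E_n\Delta F\le C-\varepsilon J^2,\qquad|\Delta F|\le C(1+J^2).$$

It follows that

$$\mathbb E_n\Delta(F^2)\le2F\,(C-\varepsilon J^2)+C(1+J^4).$$

Let $J_0:=K/\sqrt\varepsilon$, with $K$ a large constant. If $J\ge J_0$, then $\varepsilon\|q\|\ge c_0K^2$, and the last bound is at most $-\varepsilon J_0^4\|q\|/6$. If $J<J_0$, it is at most $CT(J_0)J_0^2$. Averaging over time gives

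$$\langle\|q\|\rangle\le T(J_0)+\frac{C\,T(J_0)}{\varepsilon J_0^2}\le C\,T(J_0).$$

*Lower bound:* Fix a memoryless scheduler. A large constant $K$ will be specified below. Given $K$, let $c_1$ be small, and put $J:=\lfloor c_1/\sqrt\varepsilon\rfloor$ and $Q:=T_J$.

The reports divide $[0,Q)^M$ into $J^M$ boxes. On each box, the scheduler offers a fixed mean service vector $s$. Call the box *efficient for* $\nu\in\mathcal N$ if $\Gamma(\nu)-\nu\cdot s\le K\varepsilon$. If it is efficient for both $\nu$ and $\nu'$, then Lemma 4.a) gives $\|\nu-\nu'\|^2\le CK\varepsilon$. Each box is thus efficient on a subset of $\mathcal N$ of volume at most $C(K\varepsilon)^{(M-1)/2}$.

Let $b':=2Mb$. Let $\mathcal G_\nu$ be the set of real numbers within $b'$ of $\nu\cdot q$ for some $q$ in a box that is efficient for $\nu$. A box contributes an interval whose length is at most $2b'$ plus twice the sum of its side lengths. These bounds add up, over all boxes, to

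$$2b'J^M+2MJ^{M-1}Q\le CJ^{M-1}Q.$$

Averaging over $\mathcal N$ produces a $\nu$ for which

$$|\mathcal G_\nu|\le C(Kc_1^2)^{(M-1)/2}\,Q\le Q/16,$$

provided that $c_1$ is small enough.

Fix this $\nu$. Let $s^\nu$ be the mean service obtained by maximizing $\nu_mR_m$, and take $\bar a=s^\nu-\varepsilon\mathbf 1$. For small $\varepsilon$, the coordinates of $\bar a$ are bounded away from zero, uniformly in $\nu$. This load has slack $\varepsilon$.

Put $X:=\nu\cdot q$ and $Z:=-\nu\cdot g$. Then $X[n+1]\ge X[n]+Z[n]$, and

$$|Z|\le b',\qquad\mathbb E_nZ\ge-2M\varepsilon,\qquad\mathbb E_nZ^2\ge\operatorname{Var}(a_1)\ge v$$

for a constant $v>0$. On an inefficient box, $\mathbb E_nZ\ge(K-2M)\varepsilon$. Note also that $X<Q$ implies $q\in[0,Q)^M$.

Let $\mathcal G:=\mathcal G_\nu\cup[-b',Q/4+b']$, so that $|\mathcal G|\le3Q/8$ for small $\varepsilon$. With $\omega:=4(2M+1)\varepsilon/v$, define

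$$\chi(x):=\exp\Big(\omega\int_0^x(2\cdot\mathbb 1_{\mathcal G}(y)-1)\,dy\Big),\qquad\psi(x):=\int_0^x\chi(y)\,dy.$$

The function $\psi$ is increasing and bounded on $[-b',\infty)$. Since $\log\chi$ is $\omega$-Lipschitz, in every state

$$\mathbb E_n\Delta\psi(X)\ge\chi(X)\,(\mathbb E_nZ-C\omega). \tag{20}$$

There are three cases.

1) Suppose that $X\le Q/4$, or that $X<Q$ and the current box is efficient. Then $[X-b',X+b']\subseteq\mathcal G$, and for small $\varepsilon$,
$$\mathbb E_n\Delta\psi(X)\ge\chi(X)\,\frac{\mathbb E_ne^{\omega Z}-1}{\omega}\ge\chi(X)\,(-2M\varepsilon+\omega v/4)=\varepsilon\chi(X).$$

2) Suppose that $Q/4<X<Q$ and the current box is inefficient. The right-hand side of (20) is nonnegative once $K$ is large. This choice of $K$ depends only on $M$, $b$, and $v$.

3) Suppose that $X\ge Q$. Then $\chi(X)\le e^{-\omega Q/4}$, so (20) gives $\mathbb E_n\Delta\psi(X)\ge-C\varepsilon e^{-\omega Q/4}$.

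Now $\chi\ge1$ on $[0,Q/4]$, and $\psi$ is bounded. Averaging over time therefore gives

$$\langle\mathbb 1_{\{X\le Q/4\}}\rangle\le Ce^{-\omega Q/4}.$$

If the right-hand side is at most $1/2$, then $\langle X\rangle\ge Q/8$, and hence $\langle\|q\|\rangle\ge Q/(16M)$. Otherwise, $Q\le C/\varepsilon$, and (8) applies. In both cases, $B(\varepsilon)\ge cT_J$. ∎
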